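\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\td}{\operatorname{trdeg}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{\bf Identification of Parameters and Arbitrary Time-Delays on Bounded Orbits of Leaky tanh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive synchronization identifies parameters when the functions that carry them are linearly independent on the synchronized orbit. We decide when this happens for Hopfield networks with tanh activation, positive leak rates and finitely many constant delays, which may be incommensurate. On a solution bounded on the whole time axis, dependence occurs only if a neuron is at rest or two of the delayed states coincide up to sign. Neither chaos nor genericity is assumed. Consequently, one limit orbit without these degeneracies makes the full-state adaptive scheme converge to the true parameters. Among bounded solutions with no periodic or lag-synchronized neurons, an arbitrarily short exact record of one neuron determines the entire network upstream of it, delays included, up to relabelling, signs and time shifts of the hidden neurons. On such a solution, a neuron fed by a delayed loop satisfies no algebraic ordinary differential equation of any order.
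\end{abstract}

\section{Introduction}

Since the work of Pecora and Carroll \cite{PC}, synchronization has served as a way of measuring a system: a model is coupled to the observed signal, and its parameters are adapted until the two move together \cite{Parlitz,Huang}. Delayed neural networks \cite{Hopfield,MW} soon became a standard application \cite{Zhou}. Lin and Ma \cite{LM} then showed that synchronization can succeed while the parameters settle at wrong values. They isolated the missing hypothesis [LIM]: \emph{in each equation, the functions multiplying the unknown parameters are linearly independent on the synchronized orbit} (see also \cite{Yu}). For a delay equation they found dependence at an equilibrium and on an orbit whose period equals the delay, and they expected chaos to remove it. In networks, synchrony between nodes is a further cause of dependence \cite{CLT}. Because [LIM] concerns an orbit for which no formula is available, it is usually assumed.

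Consider the driving network
\begin{equation}\label{drive}
 \dot x_i(t)=-\lambda_ix_i(t)+\sum_{j=1}^n\sum_{\sigma\in S}w_{ij}^\sigma\tanh x_j(t-\sigma)+b_i,\qquad i=1,\dots,n,
\end{equation}
where $\lambda_i>0$, the weights and biases are real, and $S\subset[0,\infty)$ is any finite set. Weights may vanish, so $S$ may contain candidate delays that are absent from the network. Write the right side as $\bm p_i\cdot\bm\phi_i[x]$, where $\bm p_i=(\lambda_i,w_{ij}^\sigma,b_i)$ and $\bm\phi_i[x]=(-x_i(t),\tanh x_j(t-\sigma),1)$. With $e=y-x$ and constants $\delta_i,r_i>0$, the response system is
\begin{equation}\label{resp}
 \dot y_i=\bm q_i\cdot\bm\phi_i[y]+\epsilon_ie_i,\qquad
 \dot{\bm q}_i=-\delta_ie_i\bm\phi_i[y],\qquad \dot\epsilon_i=-r_ie_i^2 .
\end{equation}

A \emph{signal} is a solution of (\ref{drive}) that is defined and bounded on $\R$. Every orbit in a positive limit set is a signal. A \emph{trace} is a function $x_j(\cdot-\theta)$, where $x$ is a signal and $\theta\in\R$. A signal is \emph{degenerate} if one of the functions $x_j(\cdot-\sigma)$, $1\le j\le n$, $\sigma\in S$, is constant, or if two of them coincide up to sign. It is \emph{free} if $x_i(t)\equiv\pm x_j(t-\theta)$, with $\theta\in\R$, holds only for $i=j$ and $\theta=0$.

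Degenerate signals clearly violate [LIM]. The question is whether some other orbit, for some choice of weights and delays, can hide a relation. We prove that none can, and obtain the following.
\begin{itemize}
\item[(A)] A signal satisfies [LIM] if and only if it is not degenerate. One nondegenerate signal in the limit set of the driving solution makes (\ref{resp}) identify all parameters (Theorems \ref{main} and \ref{adapt}).
\item[(B)] Among free signals, one neuron observed on any interval determines the number of neurons upstream of it and all their parameters and delays, up to relabelling, signs and time shifts of the hidden neurons (Theorem \ref{one}).
\item[(C)] A trace satisfies an algebraic ordinary differential equation if and only if it is also a trace of a network (\ref{drive}) without delays. On a free signal this never happens on or downstream of a loop with positive total delay (Theorem \ref{hyper}).
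\end{itemize}
For strongly connected networks with weights outside finitely many explicit hyperplanes, every signal other than an equilibrium or a periodic orbit is free (Proposition \ref{generic}).

The classical uniqueness theorems for neural networks use the response to all inputs. This applies to shallow networks \cite{Sussmann}, recurrent networks \cite{AS} and deep networks \cite{Fefferman,VB}. For single trajectories of finite-dimensional analytic systems, Shumaylov et al.\ \cite{Shum} derive identifiability from a chaotic attractor of large dimension, and Boull\'e et al.\ \cite{Boulle} prove a zero-one law. For linear delay equations there is a spectral theory of identifiability \cite{VL}. Here the system is nonlinear and infinite-dimensional, there is no input, and exceptional orbits are included. Statement (C) is an analogue for nonlinear delay equations of H\"older's theorem on the Gamma function and of its extensions to linear difference equations \cite{Holder,ADH}.

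The proof uses Ax's differential forms \cite{Ax,Ros} and a deformation that saturates finitely many neurons. Without delays, these two tools and a count of transcendence degrees suffice. With delays, each differentiation brings in new translates, and there is no finite degree to count. We replace the count by ranks of modules over a ring of delay operators. We then show that any relation descends to a network whose group of delays has smaller rank. Such modules appear in the control of delay systems \cite{Xia}, and the link between torsion and compact support is familiar from behavioural systems theory \cite{PS}.

Section 2 gives examples that delimit the results. Section 3 develops the basic mechanism, and Section 4 carries out the descent. Section 5 treats identification, Section 6 treats models without delay, and Section 7 concludes.

\section{Examples Showing the Limits of Identification}

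First, suppose that $x_1\equiv x_2$. Then the signal reveals only the sums $w_{i1}^\sigma+w_{i2}^\sigma$, even if it is chaotic. Similarly, the outgoing weights of a constant neuron cannot be separated from the biases.

Secondly, let $x$ be a solution of period $P$ of $\dot x=-x+w\tanh x(t-\tau)$. For every real $c$ it also solves
$$\dot x=-x+(w-c)\tanh x(t-\tau)+c\tanh x(t-\tau-P).$$
A periodic signal therefore determines delays at best modulo its period.

Thirdly, the leak cannot be omitted. Following Kaplan and Yorke \cite{KY}, take a nonzero solution of $\dot u=-\tanh v$, $\dot v=\tanh u$. It runs around a closed curve $\cosh u\cosh v=\sinh^2a$ for some $a>0$. The solution $(v,-u)$ runs around the same curve, so $v(t)=u(t-\tau)$ for some $\tau>0$. Hence $x_1=u$, $x_2=u+a$, $x_3=u-a$ is a bounded nondegenerate solution of $\dot x_i=-\tanh x_1(t-\tau)$. The formula $\tanh(u+a)-\tanh(u-a)=\sinh2a/(\cosh^2u+\sinh^2a)$ gives
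$$\tanh x_2(t)-\tanh x_3(t)+\tanh x_2(t-\tau)-\tanh x_3(t-\tau)=2\coth a .$$
Here [LIM] fails because of the shape of the orbit. Relations of this kind are what we must exclude when $\lambda_i>0$.

\section{The Mechanism Excluding Hidden Relations}

Let $\mathbb K$ be the field of germs along $\R$ of meromorphic functions. Put $D=d/dt$ and $T_gu=u(\cdot-g)$. A \emph{differential field} is a $D$-stable subfield of $\mathbb K$ containing $\C$. Let $\mathcal B$ be the set of real functions on $\R$ that have a bounded holomorphic extension to some horizontal strip.

Every trace belongs to $\mathcal B$ (compare \cite{Nussbaum}). Indeed, let $g$ range over the group generated by $S$. The curve $t\mapsto(x_j(t-g))_{j,g}$ is bounded in $\ell^\infty$ and solves an ordinary differential equation there. The vector field is holomorphic and bounded on a complex neighbourhood of the curve of fixed width, so the local existence theorem gives the extension. In particular, an identity between traces on an interval holds on all of $\R$.

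The induction requires a wider class of systems, in which arguments may also be advanced. Let $G\subset\R$ be a finitely generated group and $F$ a differential field. A \emph{$G$-network over $F$} consists of functions $x_1,\dots,x_n\in\mathcal B$ and their translates $x_v=T_gx_j$, indexed by the \emph{neurons} $v=(j,g)\in V=\{1,\dots,n\}\times G$, together with equations
\begin{equation}\label{net}
 \dot x_v=-\lambda_vx_v+\sum_{k\to v}w_{vk}\tanh x_k+f_v,\qquad \lambda_v>0,\quad f_v\in F\cap\mathcal B .
\end{equation}
The sum is finite, its weights are real and nonzero, and the equation of $(j,g)$ is the translate of the equation of $(j,0)$. If $k\to v$, we call $k$ an \emph{input} of $v$. Chains of arrows define ancestors and descendants. By merging terms, we always arrange that the inputs of each neuron carry nonconstant functions that are distinct up to sign. Otherwise, different neurons may carry the same function. Finitely many traces, even of different systems (\ref{drive}), belong to one $G$-network over $\C$.

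Let $M$ be the group of finitely supported integer vectors on $V$. Put
$$E_v=e^{x_v},\qquad x_\ell=\sum_v\ell_vx_v,\qquad E^\ell=e^{x_\ell},\qquad K=F(x_v,E_v:v\in V).$$
Then $K$ is a differential field. A vector is \emph{homogeneous} if $\lambda_v$ is constant on its support. Every $\ell\in M$ is uniquely a sum of homogeneous components $\ell_\lambda$. We call the network \emph{toric} over a field $H$, $\C\subset H\subset\mathbb K$, if the following holds: whenever $E^{\ell_1},\dots,E^{\ell_p}$ are algebraically dependent over $H$, some monomial in them, with integer exponents not all zero, is algebraic over $H$.

For a finite set $\Phi\subset V$, put
$$k_\Phi=F\big(E_v\ (v\in V),\ x_v\ (v\notin\Phi)\big).$$
Let $B_\Phi\subset M$ be generated by the homogeneous $\ell$ for which $x_\ell$ is algebraic over $k_\Phi$. The next lemma is where the leak enters the independence proof.

\begin{lemma}\label{sat}
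If $\ell_1,\dots,\ell_p$ are pairwise incongruent modulo $B_\Phi$, then $E^{\ell_1},\dots,E^{\ell_p}$ are linearly independent over $F(x_m,E^m:m\in B_\Phi)$.
\end{lemma}

\begin{proof}
Suppose that $\sum_ac_aE^{\ell_a}=0$ is a relation with the least possible number $p\ge2$ of terms. We may take the $c_a$ to be polynomials over $F$ in elements $x_m,E^m$ with $m\in B_\Phi$ homogeneous. For some homogeneous component $\ell^*$ of $\ell_1-\ell_2$, the function $x_{\ell^*}$ is transcendental over $k_\Phi$.

\emph{Large initial data.} Choose a countable $D$-stable subfield $F_0\subset F$ containing all $\lambda_v,w_{vk},f_v$ and the coefficients of the $c_a$. The field $K_0=F_0(x_v,E_v:v\in V)$ is countable. Hence some $t_0\in\R$ is neither a zero nor a pole of any of its nonzero elements, and evaluation at $t_0$ embeds $K_0$ in $\C$. The element $x_{\ell^*}$ is transcendental over
$$K_1=F_0(E_v,x_m:v\in V,\ m\in B_\Phi).$$
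For each $\nu\ge1$ there is therefore an embedding $\iota_\nu:K_0\to\C$ that agrees with evaluation on $K_1$ and satisfies $|\iota_\nu(x_{\ell^*})|\ge\nu$. Put $\xi^\nu_v=\iota_\nu(x_v)$. Then $m\cdot\xi^\nu=x_m(t_0)$ for $m\in B_\Phi$. In particular $\xi_v^\nu=x_v(t_0)$ for $v\notin\Phi$, so $\xi^\nu\in\ell^\infty(V)$.

Solve the following holomorphic problem in $\ell^\infty(V)$, with complex time $z$:
\begin{equation}\label{ivp}
\begin{gathered}
 X_v'=-\lambda_vX_v+\sum_{k\to v}w_{vk}\tanh Y_k+f_v(t_0+z),\\
 Y_v=X_v-\xi_v^\nu+x_v(t_0),\qquad X(0)=\xi^\nu .
\end{gathered}
\end{equation}
\emph{Every polynomial relation over $F_0$ among the $x_v,E_v^{\pm1}$ also holds among the $X_v(z),e^{\pm Y_v(z)}$, with coefficients evaluated at $t_0+z$.} Indeed, both families obey the same rules of differentiation, because $Y'=X'$ and $\tanh Y_k$ is rational in $e^{Y_k}$. The $r$th derivative of the new expression at $z=0$ is therefore $\iota_\nu$ applied to the $r$th derivative of the old one, and so it vanishes.

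Pass to a subsequence with the following two properties. For $v\in\Phi$, either $\xi_v^\nu$ is bounded, or $|\xi_v^\nu|\to\infty$ and $\xi_v^\nu/|\xi_v^\nu|\to\zeta_v$. For each pair $a,b$, the finite vector $\big((\ell_a-\ell_b)_\lambda\cdot\xi^\nu\big)_\lambda$ is either bounded, in which case we write $a\sim b$, or tends to infinity with a limiting direction $(\beta^{ab}_\lambda)_\lambda$. The relation $\sim$ is an equivalence, and $1\not\sim2$. For $a\not\sim b$, the function $h_{ab}(z)=\sum_\lambda\beta_\lambda^{ab}(e^{-\lambda z}-1)$ vanishes at $0$ but not identically, since the $\lambda$ are distinct and nonzero.

Avoiding countably many values, choose an angle $\vartheta$ such that
\begin{itemize}
\item each half-line $x_v(t_0)-e^{\mathrm i\vartheta}\zeta_v[0,\infty)$ is nonvertical and misses the poles of $\tanh$;
\item each $\operatorname{Re}h_{ab}(se^{\mathrm i\vartheta})$ has a constant nonzero sign for small $s>0$.
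\end{itemize}
From now on $z=se^{\mathrm i\vartheta}$ and $0\le s\le s_0$, where $s_0$ is small and independent of $\nu$.

\emph{A uniform estimate.} Write $X_v=e^{-\lambda_vz}\xi_v^\nu+\rho_v$. Then $\rho(0)=0$ and
$$Y_v=\big[x_v(t_0)+(e^{-\lambda_vz}-1)\xi_v^\nu\big]+\rho_v,\qquad
\rho_v'=-\lambda_v\rho_v+\sum_{k\to v}w_{vk}\tanh Y_k+f_v .$$
If $\xi_v^\nu$ is unbounded, then for large $\nu$ the bracket lies in a thin closed sector around the corresponding half-line. Such a sector has positive distance from the poles. For all other $v$, the bracket is uniformly close to the real axis. Thus all brackets stay at distance at least $2\eta$ from the poles, for a fixed $\eta>0$. Since $\tanh$ is bounded outside the $\eta$-neighbourhood of its poles, $\|\rho'\|\le C$ as long as $\|\rho\|\le\eta$, with $C$ independent of $\nu$. After decreasing $s_0$, the solution of (\ref{ivp}) continues holomorphically along the whole segment, and $\|\rho\|\le Cs$.

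\emph{Separation of terms.} For homogeneous $m\in B_\Phi$, both $m\cdot X$ and $m\cdot Y$ equal $x_m(t_0)+O(s)$. The continued relation therefore reads
$$\sum_a\big(\gamma_a+O(s)\big)\exp\Big(\sum_\lambda(e^{-\lambda z}-1)(\ell_a)_\lambda\cdot\xi^\nu\Big)=0,\qquad \gamma_a=(c_aE^{\ell_a})(t_0),$$
with errors uniform in $\nu$. If $a\sim b$, the two exponents differ by $O(s)$. If $a\not\sim b$ and $s>0$ is fixed, the real part of their difference tends to $+\infty$ or $-\infty$, with a sign independent of $s$. Hence one equivalence class $A$ dominates all the others. Divide by an exponential from this class, let $\nu\to\infty$, and then let $s\to0$. We obtain $\sum_{a\in A}\gamma_a=0$. Evaluation at $t_0$ is injective, so $\sum_{a\in A}c_aE^{\ell_a}=0$. This relation is shorter, a contradiction.
\end{proof}

We next use the space $\Omega_{K/F}$ of K\"ahler differentials, whose $K$-linear functionals are the derivations of $K$ over $F$. For an intermediate field $H$, the span $K\,dH$ equals $K\otimes_H\Omega_{H/F}$ and has dimension $\td_FH$. Elements of $K$ are algebraically independent over $H$ exactly when their differentials are independent modulo $K\,dH$. Put $\omega(u)=e^{-u}de^u-du$. The Lie derivative $\mathcal L(a\,db)=\dot a\,db+a\,d\dot b$ acts on $\Omega_{K/F}$, and $\mathcal L\omega(u)=0$. The following is Ax's argument \cite{Ax}.

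\begin{lemma}\label{ax}
Suppose that no nontrivial monomial in $E^{\ell_1},\dots,E^{\ell_p}$ is algebraic over $F$. Then the forms $\omega(x_{\ell_a})$ are linearly independent over $K$. If $y\in K$, $\dot y$ is algebraic over $F$, and $dy$ lies in their span, then $y$ is algebraic over $F$.
\end{lemma}

\begin{proof}
Consider these forms, together with $dy$ if $dy\ne0$. All are killed by $\mathcal L$. Suppose they are dependent, and normalize one coefficient of a shortest relation to $1$. Applying $\mathcal L$ shows that all its coefficients lie in $\C$. Express the coefficients of the $\omega(x_{\ell_a})$ as integer combinations of $\Q$-independent numbers $\gamma_b$. The relation becomes $\sum_b\gamma_b\,dU_b/U_b+dU=0$, where $U\in K$ and the $U_b$ are monomials, not all trivial. By \cite[Proposition 4]{Ros}, such an identity with $\Q$-independent $\gamma_b\in F$ forces every $U_b$ to be algebraic over $F$. This is a contradiction.
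\end{proof}

The passage from exponentials to activations rests on the classical independence of tanh units \cite{Sussmann,Fefferman}.

\begin{lemma}\label{tanh}
Let the network be toric over $H$. Suppose that a finite sum $\sum_ka_k\tanh x_k$ is algebraic over $H$, where $a_k\in\C\setminus\{0\}$ and the $x_k$ are distinct up to sign. Then every $E_k$ in the sum is algebraic over $H$.
\end{lemma}

\begin{proof}
Among the integer vectors supported on these $k$, those with $E^\ell$ algebraic over $H$ form a direct summand. Choosing a complement, write $x_k=m_k\cdot z+\varphi_k$ with $m_k\in\Z^r$. Here $\varphi_k$ is real, $e^{\varphi_k}$ is algebraic over $H$, and $e^{z_1},\dots,e^{z_r}$ are algebraically independent over $H$. Viewed as a rational function of the $e^{z_i}$ over the algebraic closure of $H$, the sum must be constant. So, for real $t$ outside a countable set, $\sum_ka_k\tanh(m_k\cdot\zeta+\varphi_k(t))$ does not depend on $\zeta\in\R^r$, and the affine arguments are distinct up to sign.

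Suppose that some $m_k\ne0$. Restrict $\zeta$ to a line through $0$ whose direction has $\Q$-independent coordinates. We obtain a constant nonempty sum $\sum\pm a_k\tanh(\mu_ks+c_k)$, with distinct real pairs $(\mu_k,c_k)$ and $\mu_k>0$. A term with largest $\mu_k$ has a pole at $(\mathrm i\pi/2-c_k)/\mu_k$ that no other term shares. Hence all $m_k$ vanish.
\end{proof}

These facts settle the case in which only finitely many neurons lie outside the base field.

\begin{lemma}\label{finite}
Suppose that $x_v,E_v\in F$ for all $v$ outside a finite set $\Phi$.
\begin{itemize}
\item[(a)] The network is toric over $F$. If $E^\ell$ is algebraic over $F$, then so is $x_\ell$.
\item[(b)] If $x_v$ and $E_v$ are not both algebraic over $F$, then $v$ has finitely many descendants.
\item[(c)] If $F=\C$, every $x_v$ that is algebraic over $\C(E_k:k\in V)$ is constant.
\end{itemize}
\end{lemma}

\begin{proof}
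It suffices to consider vectors in $\Z^\Phi$. Let $B=B_\Phi\cap\Z^\Phi$ and $H=F(x_\ell,E^\ell:\ell\in B)$. Let $N$ consist of the $\ell\in\Z^\Phi$ with $E^\ell$ algebraic over $F$. Lemma \ref{sat} gives $N\subset B$. Since $H(E)$ is algebraic over $k_\Phi=F(E)$, it also gives
$$\td_FH+|\Phi|-\rk B=\td_FF(E)\le|\Phi|-\rk N .$$
On the other hand, Lemma \ref{ax} supplies $\rk B-\rk N$ independent forms $\omega(x_\ell)$ in $K\,dH$. They are therefore a basis of $K\,dH$, and equality holds above. Equality says that the network is toric. If $\ell\in N$, then $x_\ell\in H$ and $\dot x_\ell=DE^\ell/E^\ell$ is algebraic over $F$. The second part of Lemma \ref{ax} completes (a).

By (a), Lemma \ref{tanh} and (\ref{net}), the set of $k$ for which $x_k$ and $E_k$ are both algebraic over $F$ is closed under taking inputs. Its complement is finite, which proves (b).

If $F=\C$, then $D$ is a derivation over $F$. It kills every $\omega(x_\ell)$ and hence kills $H$. Any $x_v$ as in (c) belongs to $H$, so it is constant.
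\end{proof}

\section{Independence without Commensurability of Time-Delays}

An element of $\mathbb K$ is \emph{differentially algebraic} if it satisfies a nontrivial polynomial equation $P(t,u,\dot u,\dots,u^{(r)})=0$ over $\C$. Equivalently, it generates a differential field of finite transcendence degree. These elements form a differential field $\mathcal D$.

In this section $F$ is either $\C$ or $\mathcal D$; the second choice is needed in Section 6. Both fields are invariant under translation and algebraically closed in $\mathbb K$. For both, a function $u\in\mathcal B$ lies in $F$ if and only if $e^u$ does. We say that $u$ \emph{satisfies a recurrence} if $pu\in F$ for some nonzero $p=\sum p_gT_g\in\Z[G]$. A neuron is \emph{terminal} if it has finitely many descendants.

\begin{lemma}\label{descent}
Let $\rk G\ge1$, and suppose that $x_v$ satisfies a recurrence for every nonterminal $v$. Then any finitely many of the $x_v$ belong to a $G'$-network over $F$ with $\rk G'=\rk G-1$, all of whose functions are among the $x_v$.
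\end{lemma}

\begin{proof}
Inputs of nonterminal neurons are nonterminal. Since $G$ acts freely on $V$ with finitely many orbits, each neuron has only finitely many terminal ancestors. Let $U$ be the given finite set of neurons together with their terminal ancestors.

By taking a product, choose one $p\ne0$ such that $px_v\in F$ for all nonterminal $v$. Choose a surjective homomorphism $\chi:G\to\Z$ that is injective on the support of $p$. Let $m$ be the difference between its largest and smallest values on that support, and put $G'=\ker\chi$. We can solve the recurrence for either extreme term. Doing so repeatedly gives, for every nonterminal $(j,g)$, a finite expression
\begin{equation}\label{fold}
 x_{(j,g)}=\sum_{0\le\chi(h)<m}r_h\,x_{(j,h)}+\varphi,\qquad r_h\in\Q,\quad\varphi\in F\cap\mathcal B .
\end{equation}

Let $V'$ consist of the $G'$-translates of $U$ and of the nonterminal $(j,g)$ with $|\chi(g)|\le m'$. This is a finite union of $G'$-orbits. For large $m'$, it contains all inputs of $U$ and all inputs of the nonterminal $(j,h)$ with $0\le\chi(h)<m$. Keep the equations of the terminal members of $V'$. For a nonterminal member, apply $D+\lambda_j$ to (\ref{fold}). This gives an equation of the form (\ref{net}) with inputs in $V'$. Choose one such equation for each $G'$-orbit and translate it.
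\end{proof}

To produce recurrences we use the ring $R$ of finite sums $\sum a_gT_g$, with $a_g\in K$, $g\in G$ and the rule $T_g\,a=(T_ga)\,T_g$. It is an iterated skew Laurent extension of a field, and hence a left and right Noetherian domain. We use three standard facts about finitely generated modules over such a ring \cite{GW}. The torsion elements form a submodule. Rank is additive and vanishes exactly on torsion modules. A torsion-free module embeds in a free module.

Translation makes $\Omega=\Omega_{K/F}$ a finitely generated $R$-module. A $K$-linear functional $\partial$ on an $R$-module is \emph{local} if, for each element $\alpha$, we have $\partial(T_g\alpha)=0$ for all but finitely many $g$. On $\Omega$, these are the derivations that kill $x_v$ and $E_v$ for all but finitely many $v$.

\begin{lemma}\label{local}
(a) An element of a finitely generated $R$-module is torsion if and only if every local functional kills it.

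(b) Let $B\subset M$ be a $\Z[G]$-submodule and $N=\{\ell\in B:x_\ell\in F\}$. The $K$-span $W_B$ of the forms $\omega(x_\ell)$, $\ell\in B$, is isomorphic to $K\otimes_\Z(B/N)$ as an $R$-module. If $\omega(x_\ell)$ is torsion, then $x_\ell$ satisfies a recurrence.
\end{lemma}

\begin{proof}
(a) If $\alpha$ is not torsion, some homomorphism to $R$ is nonzero on it. Taking the coefficient of a suitable $T_g$ gives a local functional that is nonzero on $\alpha$. Conversely, let $p\alpha=0$ with $p\ne0$, and suppose that $\partial$ is local and $\partial\alpha\ne0$. Let $g_1$ be the largest $g$ with $\partial(T_g\alpha)\ne0$, and let $g_0$ be the smallest element of the support of $p$. Then exactly one term of $\partial(T_{g_1-g_0}p\alpha)$ is nonzero, a contradiction.

(b) The map $\ell\mapsto\omega(x_\ell)$ is additive, commutes with translation and kills $N$. By Lemma \ref{ax}, it induces the stated isomorphism. If $x_\ell$ satisfies no recurrence, some homomorphism $B/N\to\Z[G]$ is nonzero on $\ell$. Tensoring with $K$ gives a homomorphism $W_B\to R$ that is nonzero on $\omega(x_\ell)$.
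\end{proof}

\begin{prop}\label{toric}
Every $G$-network over $F=\C$ or $F=\mathcal D$ is toric over $F$. If $F=\C$, no nonconstant $x_v$ is algebraic over $\C(E_k:k\in V)$.
\end{prop}

\begin{proof}
We use induction on $\rk G$. Rank zero is covered by Lemma \ref{finite}, so let $\rk G\ge1$.

\emph{Step 1: all relations lie in a slow part.} Let $\mathcal Y\subset\Omega$ be the $K$-span of the $dE_v$. Call a homogeneous $\ell$ \emph{slow} if $dx_\ell$ is torsion modulo $\mathcal Y$. By Lemma \ref{local}(a), this means that $x_\ell$ is algebraic over $k_\Phi$ for every finite $\Phi$. The slow vectors therefore generate the $\Z[G]$-module $B=\bigcap_\Phi B_\Phi$. If $\ell$ is homogeneous and $p\ell$ is slow for some nonzero $p\in\Z[G]$, then $\ell$ is slow. Thus $M/B$ is torsion-free over $\Z[G]$ and embeds in a free module. Consequently $K\otimes(M/B)$ is torsion-free over $R$.

Put $H=F(x_\ell,E^\ell:\ell\in B)$ and $\Omega_H=K\,dH$. The groups $B_\Phi$ decrease as $\Phi$ grows. Lemma \ref{sat}, with $\Phi$ large, therefore shows that exponentials of vectors incongruent modulo $B$ are linearly independent over $H$. Hence the network is toric over $H$, and $E^\ell$ is algebraic over $H$ only for $\ell\in B$. In terms of differentials,
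\begin{equation}\label{split}
 (\mathcal Y+\Omega_H)/\Omega_H\cong K\otimes(M/B),\qquad \mathcal Y\cap\Omega_H=\mathcal Y_B,
\end{equation}
where $\mathcal Y_B$ is the span of the $dE^\ell/E^\ell$ with $\ell\in B$.

\emph{Step 2: a comparison of ranks.} By (\ref{split}) and the definition of slow vectors, $\Omega_H/\mathcal Y_B$ is torsion. The module $\mathcal Y_B$ is a quotient of $K\otimes(B/N)\cong W_B$. Hence $\rk W_B\ge\rk\mathcal Y_B=\rk\Omega_H$. Since $W_B\subset\Omega_H$, it follows that
\begin{equation}\label{tors}
 \Omega_H/W_B\ \text{ is a torsion module.}
\end{equation}

\emph{Step 3: the slow part is a network.} The elements of $\Omega$ that are torsion modulo $W_B$ form a submodule, which contains $\Omega_H$ by (\ref{tors}). This submodule is stable under $\mathcal L$, because $W_B$ is stable and $\mathcal L(p\alpha)=\dot p\,\alpha+p\,\mathcal L\alpha$. Here $\dot p$ is obtained by differentiating the coefficients of $p$.

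Let $\ell$ be slow, with leak rate $\lambda$. After merging terms, (\ref{net}) gives
$$\dot x_\ell+\lambda x_\ell=\sum_ka_k\tanh x_k+f,\qquad f\in F\cap\mathcal B .$$
The differential of the right side lies in $\mathcal Y$. That of the left side is torsion modulo $W_B$, and so modulo $\Omega_H$. The quotient in (\ref{split}) is torsion-free, so this differential lies in $\Omega_H$. The sum is therefore algebraic over $H$. By Lemma \ref{tanh}, the unit vector of each $k$ in the sum is slow.

Choose finitely many slow generators $\ell$ of the $\Z[G]$-module $B$, including the unit vector of $(j,0)$ whenever it is slow. The corresponding functions $x_\ell$ define a $G$-network over $F$, which we call the slow network. Its field is $H$, so $H$ is a differential field.

\emph{Step 4: descent applies to the slow network.} In this step, $v$ and $k$ denote neurons of the slow network. Functionals on $\Omega_H$ are derivations $H\to K$ over $F$. Suppose that $x_v$ satisfies no recurrence. By Lemma \ref{local}, some local functional $\partial_0$ on $\Omega_H$ is nonzero on $\omega(x_v)$. Let $\Phi$ be the finite set of $k$ with $\partial_0\omega(x_k)\ne0$. Let $\Theta$ be the $K$-space of local functionals that kill $\omega(x_k)$ for all $k\notin\Phi$.

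By (\ref{tors}) and Lemma \ref{local}(a), a local functional that kills $W_B$ is zero. Thus $\dim\Theta\le|\Phi|$. If $\partial$ is local, so is the derivation $[D,\partial]=D\partial-\partial D$, and a direct computation gives
$$[D,\partial]\,\omega(x_k)=D\big(\partial\,\omega(x_k)\big).$$
Hence $[D,\Theta]\subset\Theta$, and the common kernel $F'\subset H$ of $\Theta$ is a differential field containing $F$. Since $\Theta$ has a finite basis of local derivations, $F'$ contains $x_k$ and $E_k$ for all but finitely many $k$. Since $\partial_0\in\Theta$, the elements $x_v$ and $E_v$ are not both algebraic over $F'$. Lemma \ref{finite}(b), applied over $F'$, shows that $v$ is terminal.

\emph{Step 5: conclusion.} By Step 4 and Lemma \ref{descent}, any finitely many functions of the slow network belong to a network whose group has smaller rank. An algebraic relation involves only finitely many functions. By induction, both assertions therefore hold for the slow network.

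Suppose now that no nontrivial monomial in $E^{\ell_1},\dots,E^{\ell_p}$ is algebraic over $F$. Choose a basis of the lattice spanned by the $\ell_a$ that extends a basis of its intersection with $B$. The exponentials of the basis vectors in $B$ lie in $H$ and are algebraically independent over $F$. The others are algebraically independent over $H$, by Step 1. So the original network is toric over $F$.

Finally, let $F=\C$ and let $x_v$ be algebraic over $\C(E)$. Then its unit vector is slow, and $dx_v\in\mathcal Y\cap\Omega_H=\mathcal Y_B$. Thus $x_v$ belongs to the slow network and is algebraic over the exponentials of that network. It is therefore constant.
\end{proof}

Consider a relation $a_0u_0+\sum_{k\ge1}a_k\tanh u_k=c$ between nonconstant traces, where $u_1,u_2,\dots$ are distinct up to sign. Place the traces in one $G$-network over $\C$. The second assertion of Proposition \ref{toric} gives $a_0=0$. The first, together with Lemma \ref{tanh}, gives $a_k=0$ for all $k$. Moreover, a monomial in the $e^{u_k}$ is constant only if the corresponding combination of the $u_k$ is constant, and $\C(\tanh u)=\C(e^{2u})$. We have proved the main theorem.

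\begin{theorem}\label{main}
Let $u_0,u_1,\dots,u_p$ be nonconstant traces of possibly different networks (\ref{drive}), with arbitrary delays and time shifts.
\begin{itemize}
\item[(a)] If $u_1,\dots,u_p$ are distinct up to sign, then $1,u_0,\tanh u_1,\dots,\tanh u_p$ are linearly independent on every open interval.
\item[(b)] If no nontrivial rational combination of $u_1,\dots,u_p$ is constant, then $u_0,\tanh u_1,\dots,\tanh u_p$ are algebraically independent over $\C$.
\end{itemize}
In particular, a signal satisfies {\rm[LIM]} if and only if it is not degenerate.
\end{theorem}

\section{Parameter and Delay Identification}

We return to the response system, using the Lyapunov method of \cite{Huang,LM}. Let $x$ solve (\ref{drive}) for $t\ge0$, with any continuous initial history. Then $x$ and $\dot x$ are bounded. The locally uniform limits of $x(t_\nu+\cdot)$, as $t_\nu\to\infty$, are signals, which we call the \emph{limit signals} of $x$. Set
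$$\mathcal V=\sum_i\Big(\frac{e_i^2}2+\frac{|\bm q_i-\bm p_i|^2}{2\delta_i}+\frac{(\epsilon_i+L)^2}{2r_i}\Big)+\sum_{\sigma\in S}\int_{t-\sigma}^t|e(s)|^2ds .$$
Along (\ref{drive}) and (\ref{resp}),
$$\dot{\mathcal V}=\sum_ie_i\,\bm p_i\cdot(\bm\phi_i[y]-\bm\phi_i[x])-L|e|^2+\sum_{\sigma\in S}\big(|e(t)|^2-|e(t-\sigma)|^2\big).$$
The $\bm\phi_i$ are globally Lipschitz, so $\dot{\mathcal V}\le-|e|^2$ for large $L$. The response therefore exists for all $t\ge0$ and is bounded. Since $e\in L^2$ and $\dot e$ is bounded, $e\to0$, and hence $\dot{\bm q}_i\to0$. Both $\mathcal V$ and the $\epsilon_i$ are monotone and bounded, so $\sum_i|\bm q_i-\bm p_i|^2/\delta_i$ has a limit.

Let $x(t_\nu+\cdot)\to x^*$, and pass to a subsequence along which $\bm q_i(t_\nu)\to\bm q_i^*$. Integrating $\dot e_i$ over $[t_\nu,t_\nu+T]$ and letting $\nu\to\infty$ gives
$$\int_0^T(\bm q_i^*-\bm p_i)\cdot\bm\phi_i[x^*]\,dt=0\qquad\text{for all }T>0 .$$
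If $x^*$ is nondegenerate, Theorem \ref{main} gives $\bm q_i^*=\bm p_i$, so the limit above is zero. Conversely, if $x$ is itself a degenerate signal, a linear relation in $\bm\phi_i[x]$ can be added to $\bm p_i$ without changing the right side along $x$. This proves the following.

\begin{theorem}\label{adapt}
System (\ref{resp}) synchronizes with (\ref{drive}) for all continuous initial data. If the driving solution has at least one nondegenerate limit signal, then $\bm q_i(t)\to\bm p_i$ for every $i$. If the driving solution is itself a degenerate signal, then (\ref{resp}) has a solution with $e\equiv0$ and constant incorrect parameters.
\end{theorem}

Degeneracy can usually be ruled out from the weights. Assume [NC]: \emph{the graph of nonzero weights is strongly connected and has at least one arrow, and no nontrivial combination of the nonzero weights with coefficients in $\{0,\pm1,\pm2\}$ vanishes.}

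Suppose that $x_i$ is constant, and group its nonconstant inputs into classes of functions equal up to sign. By Theorem \ref{main}, the signed sum of the weights in each class vanishes. By [NC], there can be no such class. So all inputs of $x_i$ are constant, and strong connectivity makes $x$ an equilibrium.

Now let $x$ be nonconstant, and suppose that $x_i=\kappa T_\theta x_j$ with $\kappa=\pm1$. Subtract the two corresponding equations and group the activations in the same way. Each class gives a vanishing combination of weights, which is trivial by [NC]. A nonzero weight $w_{ik}^\sigma$ must therefore cancel against its own translated copy. This requires $i=j$ and $x_k=\kappa T_\theta x_k$. Strong connectivity then gives $x=\kappa T_\theta x$. Hence we have the following.

\begin{prop}\label{generic}
Under {\rm[NC]}, a signal violates {\rm[LIM]} if and only if it is an equilibrium or satisfies $x(t-\sigma)\equiv\pm x(t-\sigma')$ for two distinct $\sigma,\sigma'\in S$. Every signal that is neither constant nor periodic is free.
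\end{prop}

\begin{remark}
For these networks, the two causes of dependence found in \cite[Section 5]{LM}, rest and resonance of the period with the delays, are thus the only ones. Chaos is sufficient for [LIM], and so is a periodic orbit with a nonresonant period.
\end{remark}

Finally, suppose that only one neuron is observed. After merging terms, a nonconstant trace $u$ satisfies an equation
\begin{equation}\label{canon}
 \dot u=-\lambda u+\sum_aw_a\tanh u_a+b,
\end{equation}
where $w_a\ne0$ and the $u_a$ are nonconstant traces, distinct up to sign. Subtract two such equations, possibly from different networks, and apply Theorem \ref{main}(a). It follows that \emph{(\ref{canon}) is unique}, apart from the order of the terms and the changes $(w_a,u_a)\mapsto(-w_a,-u_a)$. The function $u$ alone therefore determines its leak rate, its bias, its weights and, up to sign, its input functions. By repetition it determines all its \emph{ancestor functions} and their equations.

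For a free signal, (\ref{drive}) already has the form (\ref{canon}). Let $x$ and $\tilde x$ be free signals with $x_1=\tilde x_1$, and suppose that in both networks every neuron has a directed path to neuron $1$. Induction on the length of this path shows that each $x_j$ is a signed translate of a component of $\tilde x$, and conversely. Freeness makes the correspondence a bijection and makes the signs and shifts unique. Comparing the equations gives the next result.

\begin{theorem}\label{one}
Let $x$ and $\tilde x$ be free signals of two networks (\ref{drive}), with any sizes and any finite sets of delays. Suppose that in each network every neuron has a directed path to neuron $1$. If $x_1=\tilde x_1$ on an open interval, then the sizes are equal. Moreover, after relabelling the hidden neurons, there are signs $\kappa_j$ and real numbers $\theta_j$, with $\kappa_1=1$ and $\theta_1=0$, such that
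$$\tilde x_j(t)=\kappa_jx_j(t-\theta_j),\qquad\tilde\lambda_j=\lambda_j,\qquad\tilde b_j=\kappa_jb_j,\qquad
\tilde w_{ij}^{\,\sigma+\theta_i-\theta_j}=\kappa_i\kappa_jw_{ij}^\sigma\quad(\sigma\in\R).$$
Here absent weights are read as zero. In particular, the total delay around every loop is determined exactly.
\end{theorem}

\begin{remark}
These changes do not alter $x_1$. They are therefore unavoidable whenever the new delays are nonnegative. The uniqueness of (\ref{canon}) does not require freeness.
\end{remark}

\section{Failure of Models without Time-Delay}

One might still hope to reproduce a delayed neuron by an ordinary differential equation with many hidden variables and other nonlinearities. We now determine when an algebraic differential equation can do this.

Suppose that a nonconstant trace $u$ lies in $\mathcal D$. By Proposition \ref{toric}, its network is toric over $\mathcal D$. Lemma \ref{tanh} then shows that the inputs of a differentially algebraic neuron are differentially algebraic. So $u$ belongs to a $G$-network over $\C$ all of whose functions lie in $\mathcal D$.

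\emph{We claim that Lemma \ref{descent}, with $F=\C$, applies to every such network with $\rk G\ge1$.} Indeed, suppose that $x_v$ satisfies no recurrence. By Lemma \ref{local}, some local derivation $\partial$ of $K$ over $\C$ is nonzero on $\omega(x_v)$. For each $j$, all derivatives of $x_j$ are algebraic over finitely many of them. By locality, $\partial$ therefore kills $E_k$, $x_k$ and all derivatives of $x_k$, for all but finitely many $k$. These elements generate a differential field $F'$ that is killed by $\partial$. Hence $x_v$ and $E_v$ are not both algebraic over $F'$, and Lemma \ref{finite}(b) shows that $v$ is terminal. This proves the claim.

Descent introduces no new functions, so it can be repeated until $G=\{0\}$. Thus $u$ is a trace of a network without delays. By the uniqueness of (\ref{canon}), any trace of such a network has finitely many ancestor functions. Conversely, if $u$ has finitely many ancestor functions, then $u$, these functions and their exponentials generate a differential field of finite transcendence degree. In that case $u\in\mathcal D$.

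Finally, let neuron $i$ lie on or downstream of a loop through $j$ with total delay $\tau>0$. On a free signal, the ancestor functions of $x_i$ include $x_j(\cdot-\sigma_0-m\tau)$ for some $\sigma_0$ and all $m\ge1$. These functions are distinct up to sign. We conclude as follows.

\begin{theorem}\label{hyper}
For a nonconstant trace $u$ of (\ref{drive}), the following are equivalent:
\begin{itemize}
\item[(i)] $u$ satisfies a nontrivial polynomial equation $P(t,u,\dot u,\dots,u^{(r)})=0$;
\item[(ii)] $u$ is a trace of a network (\ref{drive}) with $S=\{0\}$;
\item[(iii)] $u$ has finitely many ancestor functions.
\end{itemize}
On a free signal, these conditions fail for every neuron on or downstream of a loop with positive total delay.
\end{theorem}

\begin{remark}
Every polynomial output of a polynomial ordinary differential equation satisfies (i). The same holds if the equation also contains exponentials, sines or tanh, since these can be adjoined as variables. When (iii) fails, no such model, of any dimension, reproduces $u$ exactly on an interval.
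\end{remark}

\begin{remark}
Consider the scalar equation
$$\dot x=-\lambda x+a\tanh x(t)+b\tanh x(t-\tau)+c,\qquad\lambda,\tau>0,\quad b\ne0 .$$
A nonconstant solution bounded on $\R$ is differentially algebraic if and only if it is periodic with a period that is a rational multiple of $\tau$. Indeed, in that case there are finitely many translates $T_{m\tau}x$. Otherwise the translates with $m\ge1$ are distinct up to sign, and all of them are ancestor functions.
\end{remark}

\section{Conclusion}

For leaky tanh networks with arbitrary constant delays, hypothesis [LIM] has been decided on every solution bounded on the whole time axis. It fails only through rest or through coincidence of delayed states up to sign. This gives a convergence criterion for the adaptive scheme. On free signals, it also gives uniqueness of the upstream network and of its loop delays from one neuron, and the same descent shows that a delayed loop cannot be replaced exactly by an algebraic ordinary differential equation.

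All these results concern exact data. They give no convergence rate, so the warning of \cite{LM} about approximate dependence still applies. Theorem \ref{one} is a uniqueness statement and does not provide an algorithm. Section 2 shows that the leak cannot be dropped. Sinusoidal activations are not covered, because Lemma \ref{sat} uses the boundedness of tanh along generic complex rays.

\end{document}
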